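# LAGRANGEAN BOUNDS FROM ALL SMALL BRANCHING TREES. AN APPROXIMATION SCHEME THROUGH PARAMETRIC BRANCH AND BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract** – A lagrangean bound for a mixed integer problem is proved by a multiplier together with a branch and bound tree for each subproblem. This paper studies the cost of finding both at once. Consider a bounded rational problem with $S$ subproblems, each with at most $n$ binary variables, and any number of relaxed constraints. Let $D$ bound the sum of the euclidean norms of the subproblems' contributions to those constraints. We give a parametric branch and bound whose bound is at most $\varepsilon LD$ below that of every multiplier of norm at most $L$, combined with any trees of rank (Strahler number) at most $\rho$. Every tree with $N$ leaves has rank at most $\log_2N$. The running time is $(Sn^\rho/\varepsilon)^{O(1/\varepsilon)}$ times a polynomial in the input size. For large $n$, the exponent $\rho/\varepsilon$ is of optimal order among algorithms that see the linear relaxation through an oracle and return a tree. Matching the best rank one tree exactly is NP-hard if a tree must be returned, and takes exponentially many oracle calls in $\sqrt n$ even if it need not. The scheme is extended to Benders decomposition with a linear master problem.

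**Keywords:** lagrangean relaxation, parametric branch and bound, Benders decomposition, disjunctive cuts, approximation scheme, oracle complexity.

## 1. INTRODUCTION

When the subproblem of a Benders decomposition has integer variables, its cuts are commonly obtained by *lagrangean relaxation* [7,8,18]. Each trial multiplier then requires a *branch and bound* (B&B) run. To save nodes, Cerisola and Ramos [7] proposed a *parametric B&B*, which changes the multiplier while the tree grows. They discuss its convergence but do not bound its work. Their proposal raises the following question. If some multiplier and some tree with $N$ leaves prove a bound, can that bound be reached with an effort controlled by $N$, when neither is known?

The answer is known if one of the two is given. For a given tree, the best multiplier solves a linear problem [3], and given trees are used to generate cuts and sensitivity bounds [4,10]. For a given multiplier, a method from learning theory and proof complexity matches every tree with $N$ leaves in time $n^{O(\log N)}$ [6,13]; see [14] for small B&B trees.

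If both are free, the problem amounts to optimizing over the cuts of all small trees. Cornuéjols and Dubey [9] show that trees of height $k$ are dominated by $k$ rounds of lift-and-project. They also show that small but deep trees prove inequalities of linear Sherali–Adams rank. Enumerating the trees is exponential in $N$, and enumerating the multipliers is exponential in the number $m$ of relaxed constraints. We know of no earlier general method that avoids an exponential dependence on one of $N$, $m$ and $n$. The difficulty is that the best bound of a small tree is not a concave function of the multiplier.

We obtain the following results for bounded rational problems. The error is measured on the scale $LD$ of the subgradient method, where $L$ bounds the multipliers and $D$ the relaxed constraints.

- **Theorem 1.** With $S$ subproblems, all trees of rank at most $\rho$ are matched within $\varepsilon LD$ in time $(Sn^\rho/\varepsilon)^{O(1/\varepsilon)}$ times a polynomial. For fixed $\varepsilon$, all trees with $N$ leaves are therefore matched in quasi-polynomial time, for any $m$ and whatever rule chose their branching variables.
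- **Theorem 2.** An algorithm that sees the relaxation through an oracle and returns a tree needs $n^{\Omega(\rho/\varepsilon)}$ work, when $\varepsilon\le1/6$ and $n$ exceeds a polynomial in $\rho/\varepsilon$.
- **Theorem 3.** An oracle algorithm that returns only the value of the bound still needs $2^{\Omega(1/\varepsilon)}$ calls, with $\rho=1$ and $n=O(1/\varepsilon^2)$.
- **Theorem 4.** For explicitly given problems, it is NP-hard to decide whether $n+1$ leaves prove optimality or no tree of quasi-polynomial size proves a positive bound.
- **Theorem 5.** A Benders algorithm with a linear master problem matches, within $3\varepsilon LD$, all cuts from trees of rank at most $\rho$. Its time is polynomial in the number of scenarios.

The method lists a few candidate supergradients at each multiplier, one of which is valid for the unknown best tree. Trying every candidate at each of $1/\varepsilon^2$ subgradient steps, in the manner of [2], would give the exponent $\rho/\varepsilon^2$. We show that deeper branching forces the candidates close together, so that a guess is needed in only one step out of about $1/\varepsilon$. This combines an energy increment argument, similar to that of correlation rounding [5], with a control variate, as in variance reduction [15].

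Section 2 defines the bound of a tree and treats a fixed multiplier. Section 3 presents the parametric B&B. Section 4 gives an example, from which Section 5 derives the lower bounds. Section 6 covers Benders decomposition and problems with several stages.

## 2. THE LAGRANGEAN BOUND OF A BRANCHING TREE

Consider the problem

$$(P)\qquad \min\ \sum_{s=1}^S d_sy_s\quad\text{subject to}\quad \sum_{s=1}^S g_s(y_s)\le0,\qquad y_s\in Y_s,\quad s=1,\dots,S. \tag{2.1}$$

The maps $g_s$ are affine with values in $\mathbb R^m$. The set $Y_s$ consists of the mixed integer points of a nonempty polytope $P_s$. All data are rational.

Each block $s$ has a list of at most $n$ *disjunctions*, with $n\ge2$. A disjunction has the form "$\pi y\le\pi_0$ or $\pi y\ge\pi_0+1$" and holds on $Y_s$. With variable branching, a binary variable contributes one disjunction and an integer variable in $[0,U]$ contributes $U$.

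Norms are euclidean. We are given positive rationals $L,D_1,\dots,D_S$ with $\|g_s(y)\|\le D_s$ on $P_s$, and we set

$$D=\sum_s D_s,\qquad \Lambda=\{\lambda\ge0:\ \|\lambda\|\le L\}.$$

The size of the costs $d_s$ is not restricted.

### 2.1. Trees and their rank

Fix a block and omit its index. A *node* $F$ chooses one side of some of the disjunctions, and $P_F$ is the part of $P$ on the chosen sides. A node $G$ *refines* $F$ if it makes all the choices of $F$. In that case $P_G\subseteq P_F$. The *root* makes no choice, and a *complete* node decides every disjunction.

The *successors* of a node are the at most $2n$ nodes that decide one more disjunction. By convention, a complete node is its own only successor.

A *tree* is built by repeatedly splitting a leaf on a disjunction that this leaf has not decided. Trees start at the root unless stated otherwise. The *rank* of a single leaf is 0. If the two subtrees of a tree have ranks $i$ and $j$, its rank is $\max(i,j)$ when $i\ne j$ and $i+1$ when $i=j$ [13]. By induction, a tree with $N$ leaves has rank at most $\log_2N$. A tree of rank one may have height $n$.

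The dual function of a tree $T$ of block $s$ is

$$w_{s,T}(\lambda)=\min\{d_sy+\lambda g_s(y):\ y\in (P_s)_F\text{ for some leaf }F\text{ of }T\}, \tag{2.2}$$

with $\min\emptyset=+\infty$. The leaves cover $Y_s$. Hence, for $\lambda\ge0$, the sum $\sum_sw_{s,T_s}(\lambda)$ is a lower bound for the lagrangean dual of $(P)$, and so for $(P)$. For an integer $\rho\ge1$, the bound we want to match is

$$z_\rho=\max\Big\{\sum_s w_{s,T_s}(\lambda):\ \lambda\in\Lambda,\ \operatorname{rank}T_s\le\rho\text{ for all }s\Big\}. \tag{2.3}$$

### 2.2. A fixed multiplier

This subsection adapts the recursion of [13] and the Delayer strategies of [17] to the form needed later.

Fix a block and a multiplier $\lambda$. Put $f(y)=dy+\lambda g(y)$ and $v_0(F)=\min\{f(y):y\in P_F\}$. For $j\ge1$, define $v_j(F)$ as follows.

1. Set $F_0=F$.
2. While $F_i$ is not complete, take a successor $G_i$ of $F_i$ with the largest value of $v_{j-1}$. Set $u_i=v_{j-1}(G_i)$. Let $F_{i+1}$ be the successor of $F_i$ on the other side of the same disjunction.
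3. For the last node $F_p$, set $u_p=v_0(F_p)$.
4. Set $v_j(F)=\min_i u_i$. A node $F_i$ attaining the minimum is called the *pivot* of $(F,j)$.

Ties are broken by a fixed rule.

**Lemma 1.** *The value $v_j(F)$ is computed with at most $(n+1)^{2j}$ linear problems. The computation gives a tree that starts at $F$, has rank at most $j$, and has $v_j(F)$ as the minimum of $f$ over its leaves. In particular $v_0(F)\le v_j(F)$. For $j\ge1$, every successor $G$ of the pivot satisfies*

$$v_{j-1}(G)\le v_j(F). \tag{2.4}$$

*Proof.* The computation makes at most $n(n+1)$ evaluations of $v_{j-1}$ and solves one more linear problem. This gives the count by induction.

To build the tree, split each $F_i$ with $i<p$ into $G_i$ and $F_{i+1}$, and attach to $G_i$ its tree of rank at most $j-1$. The minimum of $f$ over the leaves is $\min_iu_i$. Going up from $F_p$, each subtree starting at some $F_i$ has rank at most $j$.

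If the pivot is $F_i$ with $i<p$, then (2.4) follows from the choice of $G_i$. If it is $F_p$, its only successor is $F_p$, and $v_{j-1}(F_p)=v_0(F_p)=u_p$. ∎

For $0\le i\le j$ define lists of nodes by

$$\mathcal L_j^0(F)=\{F\},\qquad \mathcal L_j^i(F)=\bigcup_G\mathcal L_{j-1}^{i-1}(G), \tag{2.5}$$

where $G$ runs over the successors of the pivot of $(F,j)$.

**Lemma 2.**

*(a) The list $\mathcal L_j^i(F)$ is nonempty and has at most $(2n)^i$ members. Each member $G$ refines $F$ and satisfies $v_{j-i}(G)\le v_j(F)$.*

*(b) For every tree $T$ of rank at most $i$, some member of $\mathcal L_j^i(F)$ refines a leaf of $T$.*

*Proof.* Part (a) follows from (2.4) by induction on $i$.

We prove (b) by induction on $i$, allowing $T$ to start at any node that $F$ refines. If $i=0$, then $T$ is a single leaf and $F$ refines it.

Let $i\ge1$, let $F'$ be the pivot of $(F,j)$, and let $E$ be the deepest node of $T$ that $F'$ refines. If $E$ is a leaf, every member of the list refines it. Otherwise $T$ splits $E$ on a disjunction that $F'$ has not decided. The subtree at $E$ has rank at most $i$, so the subtree at one of its two children has rank at most $i-1$. Some successor $G$ of $F'$ refines that child. Apply the induction hypothesis to $G$ and that subtree. ∎

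**Remark 1.** Taking $i=j=\rho$ shows that $v_\rho(\text{root})$ is the best bound of a tree of rank at most $\rho$ at the given multiplier. For a known multiplier, the problem is thus solved exactly with $n^{O(\rho)}$ linear problems.

## 3. PARAMETRIC BRANCH AND BOUND

Fix a rational $\varepsilon\in(0,1]$ and put

$$k=6\lceil1/\varepsilon\rceil,\qquad H=k^2/2,\qquad \eta=\frac{\varepsilon L}{2D}. \tag{3.1}$$

### 3.1. Candidate supergradients

The next lemma branches to rank $k\rho$ instead of $\rho$. It uses the additional rank to bring the candidates close to a common centre.

**Lemma 3.** *Given a block $s$ and a multiplier $\lambda$, solving $n^{O(k\rho)}$ linear and convex quadratic problems gives a tree $T_s$ of rank at most $k\rho$, with value $\beta_s=w_{s,T_s}(\lambda)$. If $\beta_s$ is finite, it also gives a centre $\bar r_s\in\mathbb R^m$ and a set $C_s\subset\mathbb R^m$ of at most $(2n)^\rho$ candidates with the following properties.*

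*(a) Every $r\in C_s$ satisfies $\|r\|\le D_s$ and $\|r-\bar r_s\|^2\le D_s^2/k$.*

*(b) For every tree $T^*$ of rank at most $\rho$ there is $r\in C_s$ such that*

$$w_{s,T^*}(\lambda^*)\le\beta_s+(\lambda^*-\lambda)r\qquad\text{for all }\lambda^*. \tag{3.2}$$

*Proof.* Let $\beta_s=v_{k\rho}(\text{root})$, and let $T_s$ be the tree of Lemma 1. Assume that $\beta_s$ is finite. For a node $F$ with $v_0(F)\le\beta_s$, the set

$$R_F=\{g_s(y):\ y\in P_F,\ f(y)\le\beta_s\}$$

is a nonempty polytope. Let $r_F$ be its point of least norm.

Suppose that $G$ refines $F$ and $v_0(G)\le\beta_s$. Then $r_G\in R_F$, and the optimality of $r_F$ gives $r_F\cdot(r_G-r_F)\ge0$. Therefore

$$\|r_G-r_F\|^2\le\|r_G\|^2-\|r_F\|^2. \tag{3.3}$$

Start with $(F,j)=(\text{root},k\rho)$. As long as some $G\in\mathcal L_j^\rho(F)$ satisfies

$$\|r_G\|^2>\|r_F\|^2+D_s^2/k,$$

replace $(F,j)$ by $(G,j-\rho)$.

By Lemma 2(a), the inequality $v_j(F)\le\beta_s$ is maintained. Every member $G$ of the current list has $v_0(G)\le v_{j-\rho}(G)\le\beta_s$, so $r_G$ is defined. A $k$-th replacement would give $\|r_G\|^2>D_s^2$, which is impossible. Hence there are at most $k-1$ replacements, and $j\ge\rho$ throughout.

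For the final pair $(F,j)$ set $\bar r_s=r_F$ and $C_s=\{r_G:G\in\mathcal L_j^\rho(F)\}$. Part (a) follows from the stopping rule and (3.3).

For (b), Lemma 2(b) gives a member $G$ of the list that refines a leaf of $T^*$. Take $y\in P_G$ with $g_s(y)=r_G$ and $f(y)\le\beta_s$. Then

$$w_{s,T^*}(\lambda^*)\le d_sy+\lambda^*g_s(y)=f(y)+(\lambda^*-\lambda)r_G\le\beta_s+(\lambda^*-\lambda)r_G.\qquad∎$$

### 3.2. Outline of the method

For $\mu\in\mathbb Q^m$, let $[\mu]$ be a point of $\Lambda$ within distance $\varepsilon^2L/16$ of the projection of $\mu$ on $\Lambda$. We take it on a fixed grid whose points have polynomial encoding length. It is obtained in polynomial time by taking the positive part of $\mu$, scaling it into the ball and rounding down.

A *state* $(\lambda,t,i)$ consists of a multiplier, the number $t$ of steps made, and the number $i$ of those steps that were corrected.

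**Step 1.** (Start). Create the state $(0,0,0)$.

**Step 2.** (Branch). Take an unprocessed state $(\lambda,t,i)$ and apply Lemma 3 to each block. Record $\lambda$, the trees $T_s$ and the bound $W(\lambda)=\sum_s\beta_s$. If $W(\lambda)=+\infty$, return this record. If $t=H$ or $i=k$, go to step 5.

**Step 3.** (Plain step). Put $\bar r=\sum_s\bar r_s$. Create the state $([\lambda+\eta\bar r],\,t+1,\,i)$.

**Step 4.** (Corrected steps). For each block $s$ and each $r\in C_s$, create the state $([\lambda+\eta\Delta],\,t+1,\,i+1)$, where

$$\Delta=\bar r+\frac{kD}{D_s}(r-\bar r_s). \tag{3.4}$$

**Step 5.** (Stop). If an unprocessed state remains, go to step 2. Otherwise return the record with the largest bound.

### 3.3. Convergence proof

The algorithm is deterministic. Randomness is used only in the proof, to show that one of its states is good.

**Theorem 1.** *The algorithm returns $\lambda\in\Lambda$ and trees $T_1,\dots,T_S$ of rank at most $6\rho\lceil1/\varepsilon\rceil$ such that*

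$$\sum_s w_{s,T_s}(\lambda)\ge z_\rho-\varepsilon LD. \tag{3.5}$$

*Its running time is $(Sn^\rho/\varepsilon)^{O(1/\varepsilon)}$ times a polynomial in the encoding length of the input.*

*Proof.* A state is determined by $t$ and by the time, block and candidate of each of its at most $k$ corrections. So there are at most

$$(H+1)\big(1+HS(2n)^\rho\big)^k$$

states. Each needs $Sn^{O(k\rho)}$ linear and convex quadratic problems. These have polynomial size, because the multipliers lie on the fixed grid. This proves the time bound.

Suppose that (3.5) fails. Then every state has $W(\lambda)$ finite and smaller than $z_\rho-\varepsilon LD$. Let $\lambda^*$ and $T_1^*,\dots,T_S^*$ attain (2.3).

At a given state, let $r_s^*\in C_s$ satisfy (3.2) for $T_s^*$, and put $r^*=\sum_sr_s^*$. Summing (3.2) over the blocks gives

$$(\lambda^*-\lambda)r^*\ge z_\rho-W(\lambda)>\varepsilon LD. \tag{3.6}$$

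Consider a random walk on the states, starting at $(0,0,0)$. For each $s$, it takes the corrected step $(s,r_s^*)$ with probability $D_s/(kD)$. It takes the plain step $\Delta=\bar r$ with the remaining probability $1-1/k$. It stops when $t=H$ or $i=k$. Let $\tau$ be its number of steps.

Conditionally on the current state,

$$\mathbb E\Delta=\bar r+\sum_s(r_s^*-\bar r_s)=r^*.$$

The variance of $\Delta$ is at most $\mathbb E\|\Delta-\bar r\|^2$. By Lemma 3(a),

$$\mathbb E\|\Delta\|^2\le\|r^*\|^2+\sum_s\frac{D_s}{kD}\cdot\frac{k^2D^2}{D_s^2}\cdot\frac{D_s^2}{k}\le 2D^2. \tag{3.7}$$

Projection on $\Lambda$ does not increase the distance to $\lambda^*$. For $\mu,\mu'\in\Lambda$ we have

$$\|\mu'-\lambda^*\|^2-\|\mu-\lambda^*\|^2\le4L\|\mu'-\mu\|,$$

so rounding adds at most $\varepsilon^2L^2/4$ to the squared distance. By (3.6) and (3.7), the next multiplier $\lambda'$ satisfies

$$\mathbb E\|\lambda'-\lambda^*\|^2\le\|\lambda-\lambda^*\|^2-2\eta\varepsilon LD+2\eta^2D^2+\frac{\varepsilon^2L^2}{4}=\|\lambda-\lambda^*\|^2-\frac{\varepsilon^2L^2}{4}.$$

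The initial squared distance is at most $L^2$. Summing the expected decreases over the steps gives

$$\mathbb E\tau\le4/\varepsilon^2. \tag{3.8}$$

On the other hand, the expected number of corrections is at most $H/k=k/2$. By Markov's inequality, the walk makes $k$ corrections with probability at most $1/2$. In all other cases $\tau=H$. Hence $\mathbb E\tau\ge H/2=k^2/4\ge9/\varepsilon^2$, which contradicts (3.8). ∎

**Remark 2.** Take $\rho=\lfloor\log_2N\rfloor$, with $N\ge2$. Then (3.5) compares the algorithm with every B&B run that uses the listed disjunctions and ends with at most $N$ leaves per block, at any multiplier of $\Lambda$. The branching rule of that run may depend on the multiplier in any way.

## 4. EXAMPLE

The following problems have a short optimality proof at one multiplier, which is difficult to locate. They have one block, whose index is omitted, and branching is on $n$ binary variables $x_i$.

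Take a polytope $Q\subseteq[0,1]^n$, an integer $b\ge1$, and rationals $\delta\in(0,1]$ and $c_0>0$. Let $P(Q)$ be the pyramid in the space of $(x,r,u)$ with apex $(0,\delta\mathbf 1,1)$ and base

$$\Big\{(x,r,0):\ x\in Q,\quad r\in[0,1]^n,\quad r\ge2x-\mathbf 1,\quad \sum_ir_i\le b\Big\}. \tag{4.1}$$

The pyramid is described by $0\le u\le1$ and one inequality for each inequality of the base. The problem is

$$(E)\qquad\min\ c_0u\quad\text{subject to}\quad r-\delta\mathbf 1\le0,\qquad (x,r,u)\in P(Q),\qquad x\in\{0,1\}^n. \tag{4.2}$$

The relaxed constraints are $g=r-\delta\mathbf 1\le0$. On $P(Q)$ we have

$$\|g\|^2\le b+\delta^2n. \tag{4.3}$$

The apex is a feasible solution of cost $c_0$. We write $\mathbf 1_A$ for the indicator vector of a set $A$, and $x(Z)=\sum_{i\in Z}x_i$.

### 4.1. A short proof at the right multiplier

**Lemma 4.** *Let $A$ be a set of $a\ge\rho$ indices, and let $c_0=\rho-\delta a>0$. Suppose that no point of $Q$ vanishes on more than $a-\rho$ indices of $A$. Then some tree $T$ of rank at most $\rho$, with $\sum_{j\le\rho}\binom aj$ leaves, has $w_T(\mathbf 1_A)=c_0$. In particular, $c_0$ is the optimal value of $(E)$.*

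*Proof.* Branch on the variables of $A$ in order, stopping as soon as $\rho$ of them have been fixed to one. The rank and the number of leaves follow by induction on $a$.

At a leaf with $\rho$ ones, every base point has $\mathbf 1_A\cdot g\ge\rho-\delta a=c_0$. Every other leaf has more than $a-\rho$ zeros in $A$, so it contains no base point. The lagrangean equals $c_0$ at the apex. The region of each leaf is a face of the pyramid, so it is the convex hull of its base points and possibly the apex. ∎

### 4.2. When no small tree proves a positive bound

Call $Q$ *$\kappa$-open* if it contains every point of $\{0,\tfrac12,1\}^n$ with fewer than $\kappa$ zero coordinates.

**Lemma 5.** *Let $Q$ be $\kappa$-open, and let $h$ be an integer with $1\le h\le b$ and $\delta\kappa\ge32h$. Let $T$ have at most $\frac14(2/\delta)^h$ leaves. Then for every $\lambda\ge0$ some leaf of $T$ contains a base point with $\lambda g\le0$. In particular $w_T(\lambda)\le0$.*

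*Proof.* Descend $T$ at random, fixing each branching variable to one with probability $q=\delta/2$, independently. Call a leaf *good* if it has fewer than $h$ ones and fewer than $\kappa$ zeros.

Each leaf with at least $h$ ones is reached with probability at most $q^h$. Together these leaves have probability at most $1/4$.

If the leaf reached has fewer than $h$ ones and at least $\kappa$ zeros, then fewer than $h$ of the first $\kappa$ coin tosses gave one. The number of ones in $\kappa$ tosses has mean $q\kappa\ge16h$ and variance at most $q\kappa$. By Chebyshev's inequality, this event has probability at most $4/(q\kappa)\le1/4$. So the leaf is good with probability at least $1/2$.

At a good leaf, give the undecided variables the value $1/2$, and let $r$ be the indicator vector of the variables fixed to one. This is a base point of the leaf. Each variable is fixed to one with probability at most $q$, so $\mathbb E[r_i\mid\text{good}]\le2q=\delta$. Hence $\mathbb E[\lambda g\mid\text{good}]\le0$, and some good leaf has the required point. ∎

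### 4.3. Hiding the multiplier

For an integer $\kappa\le n$ and a set $A$ of $a\ge\rho$ indices, define

$$\begin{aligned}Q_0&=\{x\in[0,1]^n:\ x(Z)\ge\tfrac12\text{ whenever }|Z|=\kappa\},\\ Q_A&=\{x\in Q_0:\ x(Z)\ge\tfrac1{2\kappa}\text{ whenever }Z\subseteq A,\ |Z|=a-\rho+1\}.\end{aligned} \tag{4.4}$$

The polytope $Q_0$ is $\kappa$-open, and $Q_A$ satisfies the hypothesis of Lemma 4.

**Lemma 6.** *Let $A$ be a uniformly random set of $a$ indices. A fixed point of $P(Q_0)$ lies outside $P(Q_A)$ with probability at most*

$$\binom a{\rho-1}(\kappa/n)^{a-\rho+1}.$$

*Proof.* The point is a convex combination of the apex and a base point $(x,r,0)$. It belongs to $P(Q_A)$ if $x\in Q_A$.

Since $x\in Q_0$, the set $J=\{i:x_i<1/(2\kappa)\}$ has fewer than $\kappa$ elements. If $x\notin Q_A$, then at least $a-\rho+1$ elements of $A$ lie in $J$. Draw the elements of $A$ in order and take a union bound over the positions of these elements. ∎

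## 5. LOWER BOUNDS

In Sections 5.1 and 5.2, the algorithm knows all the data except the polytope $P$, which it sees through an *oracle*. A call specifies a finite convex function and a closed convex set. The answer is a minimizer of the function over the intersection of the set with $P$, or the statement that this intersection is empty.

Node linear problems, membership tests and projections are such calls. So are all the accesses to $P$ in Section 3. The algorithm may be randomized, and must work with every correct oracle.

### 5.1. The exponent is optimal

**Theorem 2.** *Let $\rho\ge1$, $0<\varepsilon\le1/6$ and $a=\lfloor\rho/(3\varepsilon)\rfloor$. Let $n\ge(64a)^4$ be a perfect square. Consider an oracle algorithm for problems with one block and $n$ binary variables. Suppose that it always makes at most $t$ calls and returns some $\lambda\ge0$ and a tree with at most $t$ leaves. If it achieves (3.5) with probability at least $1/2$ on every problem, then*

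$$t\ge\tfrac14\,n^{a/10}.$$

*Proof.* Note that $a\ge2\rho$. Use the problems of Section 4.3 with

$$b=a,\qquad\delta=1/\sqrt n,\qquad\kappa=32a\sqrt n,\qquad c_0=\rho-a/\sqrt n.$$

Choose rationals $L\ge\sqrt a$ and $D\ge\sqrt{a+1}$ with $LD\le2a$. This value of $D$ is admissible by (4.3), and $\mathbf 1_A\in\Lambda$. By Lemma 4, the problem on $P(Q_A)$ has

$$z_\rho=c_0>2\rho/3\ge\varepsilon LD.$$

So (3.5) requires a positive bound.

We have $\kappa/n\le\frac12n^{-1/4}$, $a-\rho+1\ge a/2$ and $n\ge2^{20}$. The probability in Lemma 6 is therefore at most

$$2^a(\kappa/n)^{a/2}\le(2n^{-1/4})^{a/2}\le n^{-a/10}.$$

Suppose that $t<\frac14n^{a/10}$. Fix an oracle for $P(Q_0)$. Let the oracle for $P(Q_A)$ give the same answer whenever that answer is correct. Because $P(Q_A)\subseteq P(Q_0)$, the answer is correct unless it is a point outside $P(Q_A)$.

Fix the random bits and run the algorithm on $P(Q_0)$. It receives at most $t$ points and returns a pair $(\lambda,T)$. Lemma 5, with $h=a$, gives one more point, which lies in a leaf of $T$ and has nonpositive lagrangean.

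These points do not depend on $A$. All of them lie in $P(Q_A)$ with probability at least $1-(t+1)n^{-a/10}>1/2$. When they do, the run on $P(Q_A)$ returns the same pair, and its bound is nonpositive. Averaging over the random bits gives a set $A$ on which the algorithm fails with probability above $1/2$. ∎

**Remark 3.** The hidden tree has at most $(ea/\rho)^\rho\le\varepsilon^{-\rho}$ leaves. For $N\ge1/\varepsilon$ and large $n$, the exponent of $n$ needed to match all trees with $N$ leaves thus lies between $\Omega\big(\log N/(\varepsilon\log(1/\varepsilon))\big)$ and $O(\log N/\varepsilon)$. In terms of the rank, it is $\Theta(\rho/\varepsilon)$.

### 5.2. Algorithms that return only a bound

**Theorem 3.** *Let $a\ge2$ be an integer, $n=2a^2$ and $\varepsilon=1/(5a)$. Consider an oracle algorithm for problems with one block and $n$ binary variables that always makes at most $t$ calls. Suppose that on every problem, with probability at least $2/3$, it returns a number between $z_1-\varepsilon LD$ and the value of the lagrangean dual. Then*

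$$t\ge 2^a/(40a^3).$$

*Proof.* Take $\rho=1$, $b=a$, $\delta=1/(2a)$, $\kappa=n/2$ and $c_0=1/2$. Choose $L$ and $D$ as in the previous proof. On $P(Q_A)$ we have $z_1=1/2>\varepsilon LD$, so a correct output is positive. By Lemma 6, for random $A$, the runs on $P(Q_0)$ and $P(Q_A)$ differ with probability at most $t2^{-a}$.

Now let $\Pi$ be a uniformly random partition of the indices into $2a$ parts of size $a$. Obtain $Q^\Pi$ from $Q_0$ by deleting each inequality whose set $Z$ misses some part. For every part $J$, the integer point $(\mathbf 1_J,\mathbf 1_J,0)$ lies in $P(Q^\Pi)$. These points have cost zero, and the average of their values of $g$ is zero. So the lagrangean dual is nonpositive, and so is a correct output.

A fixed inequality of $Q_0$ is deleted with probability at most $2a2^{-a}$. An answer for $P(Q_0)$ asserts that a certain convex set does not meet $P(Q_0)$. This set is the query set, or its part where the function is below the reported minimum. By Helly's theorem in $\mathbb R^{2n+1}$, at most $2n+2$ inequalities of $P(Q_0)$ already imply the assertion. If none of them is deleted, the answer is also correct for $P(Q^\Pi)\supseteq P(Q_0)$, and we let its oracle repeat it.

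The runs on $P(Q_0)$ and $P(Q^\Pi)$ thus differ with probability at most $t(2n+2)\,2a\,2^{-a}$. The output is positive with probability at least $2/3$ on $P(Q_A)$ and at most $1/3$ on $P(Q^\Pi)$. Therefore

$$\tfrac13\le t2^{-a}\big(1+2a(4a^2+2)\big)\le13a^3\,t\,2^{-a}.\qquad∎$$

**Remark 4.** The problems on $P(Q_A)$ in this proof have no duality gap. At the optimal multiplier $\mathbf 1_A$, Remark 1 proves optimality with $O(n^2)$ linear problems. Without that multiplier, establishing the value of the dual takes $2^{\Omega(\sqrt n)}$ calls.

### 5.3. Explicitly given problems

For a circuit $C$ made of AND and OR gates, let $\mu(C)$ be the least number of ones in an accepted input. We use the following theorem of Dinur and Safra [12], which rests on [11].

> For every $\gamma'\in(0,1)$, given such a circuit of size $M_0$ and a positive integer $a$, it is NP-hard to distinguish $\mu(C)\le a$ from $\mu(C)\ge a\,2^{(\log M_0)^{\gamma'}}$.

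The connection between $\mu(C)$ and the length of proofs goes back to [1].

**Theorem 4.** *Let $\gamma\in(0,1)$. Consider explicitly given problems (2.1) with one block, $n$ binary variables, variable branching and encoding length $M$. It is NP-hard to distinguish between the following cases.*

1. *The optimal value is $1/2$, and it is proved by a 0–1 multiplier and a tree of rank one with at most $n+1$ leaves.*
2. *Every tree that proves a positive bound with some $\lambda\ge0$ has more than $2^{2^{(\log M)^\gamma}}$ leaves.*

*Proof.* Take $\gamma<\gamma'<1$ and an instance $(C,a)$ with $n\ge a$ inputs. Introduce a continuous variable $\xi\in[0,1]$ for each input and each gate, with the following constraints:

- $\xi\le2x_i$ at input $i$;
- at an AND gate, $\xi$ is at most the sum of the variables of its inputs;
- at an OR gate, $\xi$ is at most each of the variables of its inputs;
- $\xi=1$ at the output.

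Let $Q$ be the set of $x\in[0,1]^n$ for which this system is feasible. Form $(E)$ with $b=n$, $\delta=1/(2a)$ and $c_0=1/2$. Keep the variables $\xi$ in the base, and give them the value zero at the apex. The encoding length $M$ is polynomial in $M_0$.

Suppose that $C$ accepts $\mathbf 1_A$ with $|A|\le a$. By monotonicity we may assume $|A|=a$. If $x$ vanishes on $A$, induction shows that $\xi=0$ at every gate that is true on $\mathbf 1_A$. The output is such a gate, so $x\notin Q$. Lemma 4 with $\rho=1$ gives case 1.

Suppose instead that $\mu(C)\ge a\Gamma$, where $\Gamma=\lfloor2^{(\log M_0)^{\gamma'}}\rfloor$. Let $x\in\{0,\frac12,1\}^n$ have a zero set $Z$ with $|Z|<a\Gamma$. Then $C$ rejects $\mathbf 1_Z$. Put $\xi=1$ at the inputs and gates that are false on $\mathbf 1_Z$, and $\xi=0$ at the others. This satisfies the system, so $Q$ is $a\Gamma$-open.

For large $M_0$, Lemma 5 applies with $h=\lfloor\Gamma/64\rfloor$; here $h\le n$ because $a\Gamma\le\mu(C)\le n$. A positive bound then needs more than $\frac14(4a)^h\ge4^{h-1}$ leaves. Since $\gamma<\gamma'$, this gives case 2 for large $M_0$. ∎

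**Remark 5.** An algorithm that returns a multiplier and a tree with bound at least $z_1$, for $L=n$, separates the two cases if it runs in quasi-polynomial time. Indeed, in case 2 it has no time to write a tree with a positive bound. Such an algorithm therefore cannot be polynomial unless P = NP, or quasi-polynomial unless all of NP can be solved in quasi-polynomial time.

## 6. BENDERS DECOMPOSITION

Consider the two-stage problem

$$\min_{x\in X}\ cx+\sum_sp_s\theta_s(x),\qquad\theta_s(x)=\min\{d_sy:\ A_sy+B_sx\le b_s,\ y\in Y_s\}. \tag{6.1}$$

Here $X$ is a nonempty rational polytope, the $p_s$ are probabilities, and the sets $Y_s$ are nonempty blocks as in Section 2. In this section $D$ is a bound for a single scenario: we assume $\|A_sy+B_sx-b_s\|\le D$ on $P_s\times X$ for every $s$.

A multiplier $\lambda\ge0$ and a tree $T$ give the *optimality cut*

$$\theta_s(x)\ge\min\{d_sy+\lambda(A_sy-b_s):\ y\text{ in a leaf of }T\}+\lambda B_sx. \tag{6.2}$$

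Let $\theta_s^\rho(x)$ be the maximum of the right hand side over $\lambda\in\Lambda$ and all trees of rank at most $\rho$. The master problem containing all these cuts has the value

$$z_\rho^B=\min_{x\in X}\ cx+\sum_sp_s\theta_s^\rho(x).$$

### 6.1. Outline of the Benders algorithm

Trial points are chosen by a level method [16], using the seminorm $\|x\|_B^2=\sum_sp_s\|B_sx\|^2$.

**Step 1.** Let $x^0$ minimize $cx$ over $X$. Set $X_0=X$ and $t=0$.

**Step 2.** Apply Theorem 1 separately to each scenario at $x^t$. Let $\varphi_t(x)$ be the expectation of the right hand sides of the resulting cuts (6.2).

**Step 3.** Put $U_t=\min_{i\le t}\,(cx^i+\varphi_i(x^i))$. Let $\zeta_t$ be the largest integer multiple of $\varepsilon LD$ that is at most $U_t-\varepsilon LD$. Define

$$X_{t+1}=\{x\in X:\ cx+\varphi_i(x)\le\zeta_t\text{ for all }i\le t\}.$$

**Step 4.** If $X_{t+1}$ is empty, stop. Otherwise let $x^{t+1}$ minimize $\|x-x^0\|_B$ over $X_{t+1}$, increase $t$ by one and go to step 2.

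### 6.2. Convergence proof

**Theorem 5.** *Under the assumptions of this section, the algorithm stops after generating at most $1+4/\varepsilon^2$ cuts per scenario. The master problem with these cuts has value at least $z_\rho^B-3\varepsilon LD$. The running time is $(n^\rho/\varepsilon)^{O(1/\varepsilon)}$ times a polynomial in the encoding length of the input.*

*Proof.* Since the multipliers lie in $\Lambda$, each $\varphi_i$ is $L$-Lipschitz for $\|\cdot\|_B$. The diameter of $X$ for this seminorm is at most $2D$.

Suppose that $x^0,\dots,x^t$ have been generated. The sets $X_i$ are convex and nested, and $x^i$ is a point of $X_i$ nearest to $x^0$. The argument of (3.3) gives

$$\sum_{i<t}\|x^{i+1}-x^i\|_B^2\le\|x^t-x^0\|_B^2\le4D^2.$$

Step 3 ensures that $cx^{i+1}+\varphi_i(x^{i+1})\le cx^i+\varphi_i(x^i)-\varepsilon LD$. Sum these inequalities, and use $cx^0\le cx^t$ and the Cauchy–Schwarz inequality:

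$$t\varepsilon LD\le L\sum_{i<t}\|x^{i+1}-x^i\|_B\le2LD\sqrt t.$$

Hence $t\le4/\varepsilon^2$.

By Theorem 1, $\varphi_i(x^i)\ge\sum_sp_s\theta_s^\rho(x^i)-\varepsilon LD$ for every $i$. So $U_t\ge z_\rho^B-\varepsilon LD$. When $X_{t+1}$ is empty, the master value exceeds $\zeta_t$, and

$$\zeta_t>U_t-2\varepsilon LD\ge z_\rho^B-3\varepsilon LD.$$

The multipliers and the levels lie on fixed grids. The cuts and trial points therefore have encoding length polynomial in that of the input and in $1/\varepsilon$. The time bound follows from Theorem 1 with one block. ∎

**Remark 6.** A deterministic problem with several stages takes the form (6.1) when all state variables are placed in the master and each stage becomes a block with local copies of its states. Dividing the objective by the number of stages gives equal weights $p_s$. The error is then $3\varepsilon LD$ per stage, and the time is polynomial in the number of stages. The comparison is with cuts proved within one stage. It does not include cuts derived from other cuts.

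## 7. CONCLUSIONS

A parametric B&B can compete with the best choice of a bounded multiplier and of small trees, for any number of relaxed constraints, up to an additive error $\varepsilon LD$. For one block and large $n$, the work needed to match all trees of rank $\rho$ is $n^{\Theta(\rho/\varepsilon)}$ among oracle algorithms that return a tree. The same scheme approximates the bound of all Benders cuts with short branching proofs.

The error cannot be removed efficiently. With a known multiplier, the best tree of rank one is found in polynomial time. With an unknown multiplier, finding a tree that matches it is NP-hard, and even obtaining its bound takes $2^{\Omega(\sqrt n)}$ oracle calls.

Two questions remain. The first is whether the exponent $\rho/\varepsilon$ is also necessary for explicitly given problems, or for algorithms that return no tree. The second is the factor $\log(1/\varepsilon)$ between the two exponents of Remark 3.

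## 8. REFERENCES

[1] M. Alekhnovich, S. Buss, S. Moran and T. Pitassi, *Minimum propositional proof length is NP-hard to linearly approximate*, Journal of Symbolic Logic 66, 171–191 (2001).

[2] M. Bădoiu, S. Har-Peled and P. Indyk, *Approximate clustering via core-sets*, Proceedings of STOC (2002).

[3] E. Balas, *Disjunctive programming and a hierarchy of relaxations for discrete optimization problems*, SIAM Journal on Algebraic and Discrete Methods 6, 466–486 (1985).

[4] E. Balas and A.M. Kazachkov, *V-polyhedral disjunctive cuts*, arXiv:2207.13619 (2022).

[5] B. Barak, P. Raghavendra and D. Steurer, *Rounding semidefinite programming hierarchies via global correlation*, Proceedings of FOCS (2011).

[6] P. Beame and T. Pitassi, *Simplified and improved resolution lower bounds*, Proceedings of FOCS (1996).

[7] S. Cerisola and A. Ramos, *A finite Benders decomposition algorithm for mixed integer problems. Resolution through parametric branch and bound*, Instituto de Investigación Tecnológica, Universidad Pontificia Comillas, Madrid.

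[8] R. Chen and J. Luedtke, *On generating Lagrangian cuts for two-stage stochastic integer programs*, INFORMS Journal on Computing 34 (2022).

[9] G. Cornuéjols and Y. Dubey, *Branch-and-bound versus lift-and-project relaxations in combinatorial optimization*, arXiv:2311.00185 (2023).

[10] A. Deza, F. Badilla and S.S. Dey, *Mixed-integer program sensitivity analysis via branch-and-bound trees*, arXiv:2611.04415 (2026).

[11] I. Dinur, E. Fischer, G. Kindler, R. Raz and S. Safra, *PCP characterizations of NP: toward a polynomially-small error-probability*, Computational Complexity 20, 413–504 (2011).

[12] I. Dinur and S. Safra, *On the hardness of approximating label-cover*, Information Processing Letters 89, 247–254 (2004).

[13] A. Ehrenfeucht and D. Haussler, *Learning decision trees from random examples*, Information and Computation 82, 231–246 (1989).

[14] M. Gläser and M.E. Pfetsch, *On computing small variable disjunction branch-and-bound trees*, Mathematical Programming 206 (2024).

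[15] R. Johnson and T. Zhang, *Accelerating stochastic gradient descent using predictive variance reduction*, Advances in Neural Information Processing Systems 26 (2013).

[16] C. Lemaréchal, A. Nemirovskii and Y. Nesterov, *New variants of bundle methods*, Mathematical Programming 69, 111–147 (1995).

[17] P. Pudlák and R. Impagliazzo, *A lower bound for DLL algorithms for k-SAT*, Proceedings of SODA (2000).

[18] J. Zou, S. Ahmed and X.A. Sun, *Stochastic dual dynamic integer programming*, Mathematical Programming 175, 461–502 (2019).
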